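# On the throughput lost by limited state-dependency in two queues with scalable service capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two queues with Poisson arrivals and exponential service requirements share a convex region $C$ of service rates. The scheduler has no memory, does not know the arrival rates, and sees each queue length only up to a level $N$. The queue lengths then form a partially homogeneous random walk in the quarter plane. We study the largest fraction $\theta_N$ of $C$ that one such scheduler can stabilize. Let $g\in[1,2]$ be the largest normalized sum rate in $C$. We prove that $\theta_N^N\ge 1/g$ for all $C$ and $N$, and that $\theta_N^N\to1/\sqrt g$ if the outer boundary of $C$ is twice continuously differentiable. If it is so only piecewise, the limit is still explicit, and corners cost twice as much as smooth arcs. Nothing is lost when the outer boundary consists of at most two segments. For every other region, $1-\theta_N$ has exact order $1/N$.

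## 1 Introduction

A nearest-neighbour random walk on $\mathbb Z_+^2$ is *partially homogeneous* if, for some levels $N_1,N_2$, its transition probabilities at $(n_1,n_2)$ depend only on $(n_1\wedge N_1,n_2\wedge N_2)$. The quarter plane then splits into a finite box, two strips and a homogeneous quadrant. Dimitriou [4] studied the stationary distribution of these walks. He proposed them as models of queues with *scalable service capacity* and *limited state-dependency*, and as approximations of fully state-dependent systems.

The scheduling rule in [4] is given in advance. We ask what the limitation itself costs. A scheduler that reads the full queue lengths can stabilize the whole interior of a convex capacity region without knowing the arrival rates [16]. How much of the region survives under the *best* rule that stops counting at $N_1$ and $N_2$?

### 1.1 Related work

Two-dimensional birth–death processes with partial homogeneity were analysed by Fayolle, King and Mitrani [7]. The ergodicity of a given partially homogeneous walk is decided by induced chains [6, 17]. See [2] for queues with coupled service rates. We use these criteria and optimize over all rules.

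Mohan, Gopalan and Kumar [12] showed that knowing which queues are empty suffices for full throughput on several conflict graphs. For networks with finite internal buffers, variants of MaxWeight lose a fraction of throughput at most inversely proportional to the buffer size [8, 11]. Under a polyhedral non-degeneracy condition, Supittayapornpong and Neely [15] obtained an exponentially small loss, with the help of an additional unbounded counter. These are achievability results.

The closest converse results concern one queue whose arrival rate is *known*. Berry and Gallager [1] showed that coming within $\varepsilon$ of the minimum of a strictly convex service cost requires a queue of order $\varepsilon^{-1/2}$. For monotone policies in a controlled $M/M/1$ queue, Sukumaran and Mukherji [14] found the order $\log(1/\varepsilon)$ on linear pieces of the cost and $1/\varepsilon$ at corners. See [13] for recent work on controlled arrivals.

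For a curved region, the square-root law would suggest a loss of order $N^{-2}$. We show that the loss has order $N^{-1}$, because the same $N$ levels must serve all arrival rates. We know of no earlier determination of this optimal order for general convex regions, or of the constants.

### 1.2 Our contribution

#### 1.2.1 Fundamental contribution

We treat two Markovian queues under memoryless rules, as specified in Section 2. For $N_1=N_2=N$ the results are as follows.

- An explicit rule stabilizes the fraction $g^{-1/N}\ge2^{-1/N}$ of any convex region (Theorem 2).
- For a piecewise $C^2$ boundary we find $\lim N(1-\theta_N)$ (Theorem 1, which also covers unequal levels). The converse holds for all rules, monotone or not.
- If such a boundary has no corners, the limit is $\frac12\log g$, whatever its shape. For polygons it can be as large as $\log g$ (Theorem 3).
- Every convex region has either no loss or a loss of exact order $1/N$. For a typical region in the sense of Baire, $N(1-\theta_N)$ has no limit (Theorem 3).

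The converse rests on a statistical reading of the walk in a strip. The service rate of the short queue is an unbiased estimator of its arrival rate, and curvature turns the variance of this estimator into lost throughput. By a Cramér–Rao inequality, a small variance forces the mean queue length to grow quickly with the arrival rate. That mean has only about $N$ levels in which to grow.

#### 1.2.2 Applications

We evaluate the loss for opportunistic scheduling of two fading links and for a two-user multiple access channel. In our example the two regions have the same single-user rates and the same sum rate, yet one asymptotically loses twice as much as the other.

Section 2 describes the model, Section 3 contains the analysis, and Section 4 the applications. Two proofs are placed in appendices.

## 2 Model description

A *region* is a compact convex set $C\subset\mathbb R_+^2$ with non-empty interior, such that $0\le r'\le r\in C$ implies $r'\in C$. Put
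$$c_k=\max_{r\in C}r_k,\qquad g=\max_{r\in C}\Big(\frac{r_1}{c_1}+\frac{r_2}{c_2}\Big)\in[1,2].$$
The *outer boundary* $\Gamma$ is the closure of $\partial C\cap(0,\infty)^2$. It is an arc from $(c_1,0)$ to $(0,c_2)$. A *corner* is a point of $\Gamma$ with positive coordinates and more than one supporting line. *Maximal* refers to the coordinatewise order on $C$.

A *policy with levels* $N_1,N_2\ge1$ is a map $\mu:\mathbb Z_+^2\to C$ such that
$$\mu(n_1,n_2)=\mu(n_1\wedge N_1,n_2\wedge N_2),\qquad \mu_k(n_1,n_2)=0\ \text{ if } n_k=0. \tag{1}$$
Time sharing is included, since $C$ is convex. In state $n$, queue $k$ gains a job at rate $\lambda_k>0$ and loses one at rate $\mu_k(n)$. After uniformization this is a partially homogeneous nearest-neighbour walk.

The policy is *stable at* $\lambda$ if the chain has a stationary distribution. It is *$\theta$-efficient* if it is stable at every interior point of $\theta C$. Define
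$$\theta_{N_1,N_2}=\sup\{\theta\in(0,1]:\text{ some policy with levels }N_1,N_2\text{ is }\theta\text{-efficient}\},\qquad\theta_N=\theta_{N,N}.$$
The policies that we construct give irreducible ergodic chains, so the results also hold with that stronger meaning of stability.

Fix a policy, and write $z=\mu(N_1,N_2)$ and $\mu(N_1,n)=(y_n,x_n)$. While queue 1 is at or above $N_1$, queue 2 is a birth–death chain with death rates $x_n$. Suppose that $0<\lambda_2<z_2$, and let $n_0<N_2$ be the last index with $x_{n_0}=0$. This induced chain has the stationary law
$$\pi_{\lambda_2}(n)=\frac1{Z(\lambda_2)}\,\frac{\lambda_2^{\,n}}{x_{n_0+1}\cdots x_n},\qquad n\ge n_0. \tag{2}$$
If $Y$ has this law, then for every bounded sequence $(f_n)$,
$$\mathbb E[x_Yf_Y]=\lambda_2\,\mathbb E f_{Y+1}. \tag{3}$$
This is the usual identity for power series distributions [10]. It also expresses zero stationary drift, as in [5].

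Put $F_1(\lambda_2)=\mathbb E\,y_Y$, and define $F_2(\lambda_1)$ symmetrically for $0<\lambda_1<z_1$.

**Lemma 1.**

(i) *If the policy is stable at $\lambda$, then $\lambda_1>z_1$ and $\lambda_2>z_2$ cannot both hold. Moreover, $\lambda_2<z_2$ implies $\lambda_1\le F_1(\lambda_2)$, and symmetrically.*

(ii) *Suppose that $\mu_k(n)>0$ whenever $n_k>0$, and that $\lambda_k<z_k$ for at least one $k$. The chain is ergodic if both of the following implications hold:*
$$\lambda_2<z_2\ \Rightarrow\ \lambda_1<F_1(\lambda_2),\qquad\quad \lambda_1<z_1\ \Rightarrow\ \lambda_2<F_2(\lambda_1).$$

*Proof.* Part (ii) is [6, Theorem 3.1], quoted as Theorem 1 in [4]. Part (i) must also cover reducible chains, so we prove it in Appendix A. ∎

## 3 Analysis

The argument has four steps.

1. We express the bending of $\Gamma$ by two measures, one for each strip.
2. We construct a policy that uses levels in proportion to these measures.
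3. We show that half as many levels suffice for their absolutely continuous parts.
4. We bound from below the number of levels that any policy must use.

We write the arguments for the strip $n_1\ge N_1$. The other strip is symmetric.

### 3.1 The boundary measures and the main result

For $0\le x\le c_2$ let $\phi(x)=\max\{r_1:(r_1,x)\in C\}$. This function is continuous, concave and non-increasing. Let $s(x)=-\phi'(x-)$, with $s(0)=s(0+)$. The value $s(c_2)$ may be infinite. The left tangent at $x$ meets the first axis at
$$H(x)=\phi(x)+x\,s(x).$$
The function $H$ is non-decreasing and left-continuous, with $H(0+)=c_1$ and $dH=x\,ds$. For real $t$ put
$$h(t)=\max_{r\in C}(r_1+tr_2),\qquad D(x,t)=h(t)-\phi(x)-tx\ \ge0. \tag{4}$$
Then $H=h\circ s$. The function $D$ is convex in each variable and $c_2$-Lipschitz in $t$. It vanishes exactly when $x$ lies in the subdifferential $\partial h(t)$. For $0<x<c_2$ this means $s(x)\le t\le s(x+)$. On $[s(0),\infty)$ the function $h$ increases strictly, starting from $c_1$.

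Let $\omega_2=d\log H$, a measure on $(0,c_2)$. Write $\omega_2^{ac},\omega_2^{at},\omega_2^{sc}$ for its absolutely continuous, atomic and singular continuous parts. Thus
$$\omega_2((0,y))=\log\frac{H(y)}{c_1},\qquad \omega_2^{ac}(dx)=\frac{x\,s'(x)}{H(x)}\,dx,\qquad\omega_2(\{v\})=\log\frac{H(v+)}{H(v)}. \tag{5}$$
Define $\omega_1$ on $(0,c_1)$ by exchanging the coordinates. Call $\Gamma$ *regular* if $\omega_1^{sc}=\omega_2^{sc}=0$. Every piecewise $C^2$ boundary is regular.

Given $\alpha_1,\alpha_2,\kappa>0$, put
$$L_k^\kappa(y)=\Big(\tfrac12\omega_k^{ac}+\omega_k^{at}+\kappa\,\omega_k^{sc}\Big)\big((0,y)\big),\qquad \Lambda^\kappa=\inf_{z\in\Gamma}\ \max_{k=1,2}\frac{L_k^\kappa(z_k)}{\alpha_k}. \tag{6}$$
The infimum is attained, because $L_k^\kappa$ is non-decreasing and left-continuous, hence lower semicontinuous.

**Theorem 1.** *Let $N\to\infty$ with $N_k/N\to\alpha_k\in(0,\infty)$. For every region,*
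$$\Lambda^{1/400}\le\liminf N(1-\theta_{N_1,N_2})\le\limsup N(1-\theta_{N_1,N_2})\le\Lambda^1.$$
*If $\Gamma$ is regular, then $\Lambda^\kappa=\Lambda$ does not depend on $\kappa$, and $N(1-\theta_{N_1,N_2})\to\Lambda$.*

The proof occupies subsections 3.2–3.4. We need two preliminary facts.

**Remark 1.** A non-maximal point of $\Gamma$ lies on an edge parallel to an axis. Moving it to the maximal end of that edge changes neither $L_1^\kappa(z_1)$ nor $L_2^\kappa(z_2)$. If $(c_1,0)$ is maximal, then so are the points $(\phi(y),y)$. Along them $L_1^\kappa$ is no larger, and $L_2^\kappa(y)\to0$ as $y\to0$. The other endpoint is similar. So the infimum in (6) may be taken over maximal points with positive coordinates.

**Lemma 2.** *Suppose that $s$ is differentiable at $\xi\in(0,c_2)$, with $s'(\xi)=1/q>0$. Let $\sigma=s(\xi)$, $|x-\xi|\le\delta$, $|t-\sigma|\le\delta$ and $w\in\partial h(t)$. Put $u=t-\sigma-(x-\xi)/q$. As $\delta\to0$,*
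$$w-x=qu+o(\delta),\qquad D(x,t)=\tfrac12qu^2+o(\delta^2). \tag{7}$$
*The estimates are uniform for $\xi$ in a compact subset of $(0,c_2)$ on which $q$ and $1/q$ are bounded and the difference quotients of $s$ converge uniformly.*

*Proof.* We have $s(x)=\sigma+(x-\xi)/q+o(\delta)$. Since $\partial h$ is the inverse of the monotone graph of $s$, it follows that $w=\xi+q(t-\sigma)+o(\delta)$. Integration gives
$$\phi(x)=\phi(\xi)-\sigma(x-\xi)-\frac{(x-\xi)^2}{2q}+o(\delta^2),\qquad h(t)=h(\sigma)+\xi(t-\sigma)+\frac q2(t-\sigma)^2+o(\delta^2).$$
Substitute these in (4) and use $h(\sigma)=\phi(\xi)+\sigma\xi$. ∎

### 3.2 An explicit policy

Fix a maximal point $z$ with positive coordinates and $\omega_k((0,z_k))<\infty$ for $k=1,2$. Put $t_*=s(z_2)$.

A *ladder* for queue 2 is a sequence $(t_n)$ that starts at $t_0=s(0)$, increases strictly until it reaches $t_*$, and then stays there. Its *length* is the first index at which it equals $t_*$. Set $x_0=0$. For $n\ge1$, set $x_n=z_2$ if $t_n=t_*$, and otherwise choose $x_n\in\partial h(t_n)$. Then $x_n\in\partial h(t_n)$ for all $n$, and $0<x_n\le z_2$ for $n\ge1$.

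If the length is at most $N_2$, define $\mu(N_1,n)=(\phi(x_n),x_n)$. This is a MaxWeight rule [16] with weights $(1,t_n)$. A ladder for queue 1 defines $\mu(n,N_2)$ in the same way, and both give $\mu(N_1,N_2)=z$. In the finite box use $z$, with the coordinate of any empty queue set to zero.

Call the ladder *$\theta$-good* if
$$F_1(\theta x)\ge\theta\phi(x)\quad\text{whenever }0<x<c_2\text{ and }\theta x<z_2. \tag{8}$$
An interior point $\lambda$ of $\theta C$ cannot dominate $z$, and it satisfies $\lambda_1<\theta\phi(\lambda_2/\theta)$. By Lemma 1(ii), two $\theta$-good ladders therefore give a $\theta$-efficient policy.

Let $Y$ have law $\pi_{\theta x}$. Since $\phi(x_n)=h(t_n)-t_nx_n$, identity (3) gives $F_1(\theta x)=\mathbb E[h(t_Y)-\theta x\,t_{Y+1}]$. Using (3) once more, we get for every bounded $(f_n)$
$$\theta\phi(x)-F_1(\theta x)=\mathbb E\,T_Y,$$
where
$$T_n=\theta h(t_{n+1})-h(t_n)-\theta D(x,t_{n+1})+(x_n-\theta x)f_n-\theta x(f_{n+1}-f_n). \tag{9}$$

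**Theorem 2.** *Let $z$ be as above and $0<\theta\le1$. If $N_k\log(1/\theta)\ge\omega_k((0,z_k))$ for $k=1,2$, then some policy with levels $N_1,N_2$ is $\theta$-efficient. In particular, $\theta_N\ge g^{-1/N}$ for every region and every $N\ge1$.*

*Proof.* Define the ladder by $h(t_n)=\min\{c_1\theta^{-n},H(z_2)\}$. By (5) its length is at most $N_2$. With $f=0$, every $T_n$ is non-positive, so the ladder is $\theta$-good.

For the last claim, let $z$ maximize $r_1/c_1+r_2/c_2$. If $g>1$, its coordinates are positive. If $g=1$, then $C$ is a triangle and we take the midpoint of $\Gamma$. In both cases $s(z_2)\le c_1/c_2$, so $H(z_2)\le h(c_1/c_2)=gc_1$. By this and its symmetric counterpart, $\omega_k((0,z_k))\le\log g$ for both $k$. ∎

### 3.3 Saving half of the levels on curved arcs

The last proof discarded the term $-\theta D$ in (9). On curved parts of $\Gamma$, this term pays for steps almost twice as long.

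**Lemma 3.** *Let $z$ be as in subsection 3.2, and let $\eta>0$. For all sufficiently small $\varepsilon>0$, there is a $(1-\varepsilon)$-good ladder for queue 2 of length at most $(L_2^1(z_2)+\eta)/\varepsilon$.*

*Proof.* See Appendix B. ∎

*Proof of the upper bound in Theorem 1.* Let $\ell>\Lambda^1$. By Remark 1 there is a maximal $z$ with positive coordinates such that $L_k^1(z_k)<\alpha_k\ell$ for both $k$. Also $\omega_k((0,z_k))\le2L_k^1(z_k)<\infty$. Apply Lemma 3 to both queues, with $\varepsilon=\ell/N$ and small $\eta$. For large $N$ the two lengths are at most $N_1$ and $N_2$. Hence $\theta_{N_1,N_2}\ge1-\ell/N$. ∎

### 3.4 The lower bound

Let $\ell=\liminf N(1-\theta_{N_1,N_2})$, which is finite by Theorem 2, and pass to a subsequence that attains it. Put $\theta=\theta_{N_1,N_2}-N^{-2}$ and $\varepsilon=1-\theta>0$. Choose a $\theta$-efficient policy for each $N$. Then $\varepsilon\to0$ and $\varepsilon N_k\to\alpha_k\ell$. We omit the index $N$.

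Along a further subsequence, $z=\mu(N_1,N_2)$ converges to some $z^*\in C$. We have $z^*\in\Gamma$. Otherwise an interior point of $C$ would exceed $z^*$ in both coordinates, contradicting Lemma 1(i) for large $N$. By symmetry, it suffices to prove
$$L_2^{1/400}(z_2^*)\le\alpha_2\ell, \tag{10}$$
and we may assume that $z_2^*>0$.

Fix $0<x<z_2^*$. For large $N$ we have $\theta x<z_2$. Write $\mathbb E_x$ for expectation when $Y$ has law $\pi_{\theta x}$. Lemma 1(i) gives $\theta\phi(x)\le\mathbb E_x\,y_Y$. For *any* bounded real sequence $(t_n)$ we have $y_n\le h(t_n)-t_nx_n$. Applying (3) and rearranging, we obtain
$$\theta x\,\mathbb E_x[t_{Y+1}-t_Y]\le\varepsilon\,\mathbb E_xh(t_Y)+\theta\,\mathbb E_xD(x,t_Y). \tag{11}$$

Let $m(x)=\mathbb E_xY$. The family (2) is exponential, with a geometric tail beyond $N_2$. Therefore
$$x\,m'(x)=\operatorname{Var}_xY,\qquad 0\le m(x)\le N_2+\frac{\theta x}{z_2-\theta x}. \tag{12}$$
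By Helly's theorem we may assume that $\varepsilon m$ converges pointwise on $(0,z_2^*)$ to a non-decreasing function $M$. The measure $\nu=dM$ has total mass at most $\alpha_2\ell$. It records how the policy distributes its levels over the arrival rates.

**Lemma 4.** *On $(0,z_2^*)$ we have*

(a) $\nu\ge\frac12\omega_2^{ac}$, (b) $\nu\ge\omega_2^{at}$, (c) $\nu\ge\frac1{400}\omega_2^{sc}$.

The three measures on the right are mutually singular, so $\nu$ dominates their sum. Thus Lemma 4 implies (10) and completes the proof of Theorem 1.

*Proof of (a).* Fix $x$ at which $s'(x)=1/q$ exists and is positive. Suppose that $\varepsilon\operatorname{Var}_xY\to V<\infty$ along a subsequence. For $\tau>0$ take
$$t_n=s(x)+\tau\varepsilon\,\chi(n-m(x)),$$
where $\chi$ is the projection onto $[-\varepsilon^{-3/4},\varepsilon^{-3/4}]$.

Chebyshev's inequality gives $\mathbb E_x[t_{Y+1}-t_Y]=\tau\varepsilon(1-o(1))$. Also $t_n\to s(x)$ uniformly in $n$. Hence $h(t_n)\to H(x)$ uniformly, and by Lemma 2,
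$$\mathbb E_xD(x,t_Y)\le(1+o(1))\,\tfrac q2\,\tau^2\varepsilon^2\operatorname{Var}_xY.$$
Dividing (11) by $\varepsilon$ and passing to the limit gives $\tau x\le H(x)+q\tau^2V/2$. The choice $\tau=2H(x)/x$ yields $V\ge x^2/(2qH(x))$. By (12),
$$\liminf\varepsilon m'(x)\ge\frac{x\,s'(x)}{2H(x)}.$$
This is trivial where $s'(x)=0$, so it holds almost everywhere. Fatou's lemma on each subinterval, together with (5), proves (a).

*Proof of (b).* Suppose that $\nu(\{v\})<\omega_2(\{v\})$. Choose $A<M(v-)$, $B>M(v+)$ and $\zeta>1$ such that $\zeta(B-A)=\omega_2(\{v\})$.

For fixed $y\in(0,z_2^*)$ on either side of $v$, the monotonicity of $m$ gives
$$\mathbb E_v\big[(y/v)^Y\big]=\frac{Z(\theta y)}{Z(\theta v)}=\exp\int_v^y\frac{m(x)}x\,dx\le(y/v)^{m(y)}.$$
Apply Markov's inequality once with $y<v$ and $M(y)>A$, and once with $y>v$ and $M(y)<B$. It follows that
$$\mathbb P_v(A\le\varepsilon Y\le B-\varepsilon)\to1.$$

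Let $p_n$ be the projection of $\varepsilon n$ onto $[A,B]$. Define $t_n\in[s(v),s(v+)]$ by
$$h(t_n)=H(v)\,e^{\zeta(p_n-A)}.$$
On this interval $D(v,\cdot)=0$ and $h$ has slope $v$. So (11) reads
$$\mathbb E_v[\theta h(t_{Y+1})-h(t_Y)]\le0.$$
On the event above, the integrand is at least
$$(\theta e^{\zeta\varepsilon}-1)H(v)=(\zeta-1+o(1))\,\varepsilon H(v).$$
Elsewhere it is at least $-\varepsilon H(v+)$. Its mean is therefore positive for large $N$, a contradiction.

*Proof of (c).* Fix $0<a<b<b'<z_2^*$ with $b'\le2a$, and put $\tilde m(x)=m(x)+x/\sqrt\varepsilon$. Starting at $a$, mark off consecutive intervals $[x',x'']$ such that
$$(x''-x')\big(\tilde m(x'')-\tilde m(x')\big)=a/200.$$
Their lengths are $O(\varepsilon^{1/4})$, and are bounded below for each fixed $N$. For large $N$, finitely many of them cover $[a,b]$ and lie in $[a,b']$.

Consider one of them. Put $\delta=x''-x'$ and $\Delta=s(x'')-s(x')$. By (12) and the mean value theorem, it contains a point $x$ with $\operatorname{Var}_xY\le(a/(10\delta))^2$.

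Put $W=a/(4\delta)$. Let $t_n$ rise linearly from $s(x')$ to $s(x'')$ on $[m(x)-W,m(x)+W]$, and be constant on either side. For large $N$ we have $W-1\ge a/(5\delta)$. Chebyshev's inequality then gives
$$x\,\mathbb E_x[t_{Y+1}-t_Y]\ge a\cdot\frac34\cdot\frac{\Delta}{2W}=\frac32\,\delta\Delta.$$
Between $s(x')$ and $s(x'')$ the slopes of $h$ lie in $[x',x'']$. Since $D(x,s(x))=0$, it follows that $D(x,t_n)\le\delta\Delta$. Now (11) yields $\frac12\theta\delta\Delta\le\varepsilon H(b')$, that is,
$$\Delta\le\frac{400\,H(b')}{\theta a}\ \varepsilon\big(\tilde m(x'')-\tilde m(x')\big).$$

Sum over the intervals, let $N\to\infty$, and then let $b\uparrow b'$. We obtain
$$s(b')-s(a)\le\frac{400\,H(b')}{a}\big(M(b')-M(a)\big).$$
Apply this on finer and finer partitions by continuity points of $M$. The result is the inequality of measures $ds\le400\,x^{-1}H(x+)\,\nu(dx)$. Since $\omega_2^{sc}=x\,ds^{sc}/H(x+)$, this proves (c). ∎

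### 3.5 Explicit values of the loss

**Theorem 3.** *Let $N_1=N_2=N$.*

(a) *If $\Gamma$ consists of at most two segments, then $\theta_N=1$ for all $N\ge1$. Otherwise $\theta_N<1$ for all $N$, and*
$$0<\liminf N(1-\theta_N)\le\limsup N(1-\theta_N)\le\log g.$$

(b) *If $\Gamma$ is regular and has no corners, then $\theta_N^N\to g^{-1/2}$.*

(c) *Let $\Gamma$ consist of $p\ge2$ edges, numbered from $(c_1,0)$, with the $j$th on the line $a_jr_1/c_1+b_jr_2/c_2=1$. Then*
$$\theta_N^N\to\max_{1\le j<p}\min(a_j,b_{j+1}).$$
*The limit is $1/g$ if $a_i=b_i$ for some edge $i$.*

(d) *Give the set of regions with $c_1=c_2=1$ the Hausdorff metric. On a dense $G_\delta$ subset,*
$$\liminf\theta_N^N=g^{-1}<g^{-1/2}\le\limsup\theta_N^N.$$

*Proof.* We use Theorem 1 with $\alpha_1=\alpha_2=1$. Note that $N(1-\theta_N)\to\Lambda$ is equivalent to $\theta_N^N\to e^{-\Lambda}$.

(a) In the first case, apply Theorem 2 with $\theta=1$. Take for $z$ the corner, or the midpoint if $\Gamma$ is a single segment.

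Conversely, suppose that $\Lambda^{1/400}=0$. The infimum in (6) is attained, and by Remark 1 it is attained at a maximal point $z$. Both measures $\omega_k$ vanish on $(0,z_k)$, so the two arcs of $\Gamma$ that end at $z$ are straight. For every other region, therefore, $\Lambda^{1/400}>0$. The claims follow from Theorems 1 and 2 and the monotonicity of $\theta_N$ in $N$.

(b) The case $g=1$ is covered by (a). Let $g>1$, and let $z$ maximize $r_1/c_1+r_2/c_2$. Its coordinates are positive, so its supporting line is unique. In particular $z_k<c_k$, and the tangent at $z$ has intercepts $gc_1$ and $gc_2$. Both $\omega_k$ are absolutely continuous, so
$$L_1^\kappa(z_1)=L_2^\kappa(z_2)=\tfrac12\log g.$$
Every $r\in\Gamma$ has $r_1\ge z_1$ or $r_2\ge z_2$. Hence $z$ attains the infimum in (6).

(c) Both $\omega_k$ are purely atomic. At the corner between edges $j$ and $j+1$ we have $L_2^\kappa=-\log a_j$ and $L_1^\kappa=-\log b_{j+1}$. The $a_j$ decrease and the $b_j$ increase, so no other point of $\Gamma$ does better than an adjacent corner. This gives the formula.

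If $a_i=b_i$, both equal $1/g$. Then $a_j\le1/g$ for $j\ge i$, and $b_{j+1}\le1/g$ for $j<i$. So the limit is at most $1/g$, and Theorem 2 gives equality.

(d) We follow the category argument used by Gruber for the approximation of convex bodies [9]. The space of regions is compact. If $C$ and $C'$ are at distance $d$, then $rC\subset C'$ and $rC'\subset C$ with $r=1/(1+2d)$, because both contain $(\frac12,\frac12)$. Multiplying a policy by $r$ shows that $\theta_N(C')\ge r^2\theta_N(C)$. Thus $\theta_N$ is continuous, as is $g$.

Polygons with an edge satisfying $a_i=b_i$ are dense: cut a polygon with $g>1$ along the line $r_1+r_2=g-\eta$. The regions in (b) are dense: round off the corners of a polygon. Consequently the open sets
$$\{g>1\},\qquad\bigcup_{N\ge j}\{g\,\theta_N^N<1+1/j\},\qquad\bigcup_{N\ge j}\{\sqrt g\,\theta_N^N>1-1/j\}\qquad(j\ge1)$$
are all dense. Baire's theorem and Theorem 2 finish the proof. ∎

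**Remark 2.** Part (c) shows that the constant $g$ in Theorem 2 cannot be improved in general. Part (d) shows that the existence of a limit in Theorem 1 needs some assumption on $\Gamma$.

## 4 Applications

### 4.1 Opportunistic scheduling of two fading links

A base station serves one of two links at a time, and the feasible rates $R_1,R_2$ vary much faster than the queues; compare [3]. The averaged region has $h(t)=\mathbb E\max(R_1,tR_2)$ for $t\ge0$, and $g$ is the gain from multi-user diversity.

For independent exponential rates of mean one, $h(t)=1+t-t/(1+t)$. Therefore
$$C=\big\{r\in[0,1]^2:\sqrt{1-r_1}+\sqrt{1-r_2}\ge1\big\},\qquad g=\tfrac32.$$
Theorem 3(b) gives
$$1-\theta_N\sim\frac{\log(3/2)}{2N}\approx\frac{0.203}N.$$

### 4.2 A multiple access channel

Let $C$ be the pentagon $r_k\le c_k$, $r_1+r_2\le c$, where $\max(c_1,c_2)<c<c_1+c_2$. Its outer edges have $(a_j,b_j)=(1,0)$, $(c_1/c,c_2/c)$ and $(0,1)$. By Theorem 3(c),
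$$\theta_N^N\to\frac{\max(c_1,c_2)}{c}.$$

For $c_1=c_2=1$ and $c=3/2$ we again have $g=3/2$, but now $1-\theta_N\sim\log(3/2)/N\approx0.405/N$. In both examples, Theorem 2 guarantees a loss below one per cent with $N=41$. For an arbitrary region, $N=69$ suffices.

## 5 Conclusion

For two Markovian queues that share a convex region, limited state-dependency costs either nothing or a fraction of order $1/N$. For regular boundaries the constant is given by (6). The loss comes entirely from ignorance of the arrival rates: for a known interior point of $C$, constant service rates suffice.

We have not found the best general lower bound for singular continuous curvature, and the constant $1/400$ is not optimized. Slotted models with diagonal steps, schedulers with memory, and systems of three or more queues are not covered.

## Appendix A. Proof of Lemma 1(i)

Every state in the support of a stationary distribution is recurrent, and the support is closed under arrivals.

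Suppose that $\lambda_k>z_k$ for both $k$. Start from a state of the support with both coordinates large. With positive probability the walk stays in the homogeneous quadrant and tends to infinity. This contradicts recurrence.

Now suppose that $\lambda_2<z_2$ and $\lambda_1>F_1(\lambda_2)$, and let $(n_1,n_2)$ be in the support. Consider the process on $\mathbb Z\times\mathbb Z_+$ that starts at $(0,n_2)$ and uses the rates $\mu(N_1,\cdot)$ everywhere. Its second coordinate $Y_t$ enters $\{n\ge n_0\}$ and is ergodic there.

Its first coordinate differs from $\int_0^t(\lambda_1-y_{Y_u})\,du$ by a martingale with bounded jumps and bounded jump rates. It therefore has the positive speed $\lambda_1-F_1(\lambda_2)$, and its infimum is almost surely finite. So for large $n_1'\ge n_1$, the original chain started at $(n_1',n_2)$ has a positive probability of escaping to infinity without queue 1 falling below $N_1$. This again contradicts recurrence. ∎

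## Appendix B. Proof of Lemma 3

Put $\theta=1-\varepsilon$ and $H_*=H(z_2)$, and fix $\beta\in(1,2)$. By Egorov's theorem there are a compact set $G\subset(0,z_2)$ and a constant $K$ such that $1/K\le s'\le K$ on $G$, and the difference quotients of $s$ converge uniformly on $G$. We can make $\omega_2^{ac}(G)$ as close as we wish to $\omega_2^{ac}((0,z_2))$. The set $s(G)$ is a compact subset of $(s(0),t_*)$.

**The ladder.** Given $t_n<t_*$, define $t^+$ by
$$\theta h(t^+)=\big(1+(\beta-1)\varepsilon\big)h(t_n).$$
If $[t_n,t^+]$ meets $s(G)$, call level $n$ *fast*, and put $t_{n+1}=t^+$ and $\beta_n=\beta$. At all other levels put $h(t_{n+1})=\min\{h(t_n)/\theta,H_*\}$ and $\beta_n=1$.

For small $\varepsilon$, all steps that meet a fixed small neighbourhood of $s(G)$ have size $O(\varepsilon)$ and end below $t_*$. At every level,
$$\theta h(t_{n+1})-h(t_n)\le(\beta_n-1)\,\varepsilon h(t_n)\le\varepsilon H_*. \tag{13}$$
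The first inequality is an equality in that neighbourhood.

**Its length.** In the coordinate $\log h(t)$, the ladder crosses an interval of length $\omega_2((0,z_2))$. Each step except possibly the last has length $\beta_n\varepsilon(1+o(1))$. The fast steps cover the set $\log H(G)$, whose Lebesgue measure is $\omega_2(G)$. So the number of steps is at most
$$1+\frac{1+o(1)}\varepsilon\Big(\omega_2((0,z_2))-(1-1/\beta)\,\omega_2(G)\Big).$$
For $\beta$ close to 2 and $G$ large enough, this is at most $(L_2^1(z_2)+\eta)/\varepsilon$ when $\varepsilon$ is small.

**Verification of (8).** Choose constants $\gamma$ and $R>0$ with
$$1-\frac1\beta<\gamma<\frac12,\qquad\Big(\frac12-\gamma\Big)\frac{R^2}K>2H_*. \tag{14}$$
For each $x$ as in (8), we find a bounded $(f_n)$ that makes every $T_n$ in (9) non-positive. All error terms below are uniform in $x$ and $n$.

If $\theta D(x,t_{n+1})\ge\varepsilon H_*$ at every fast level, then $f=0$ works, by (13).

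Otherwise, since $D$ is Lipschitz in $t$, there is $\xi\in G$ with $D(x,\sigma)=O(\varepsilon)$, where $\sigma=s(\xi)$. Lemma 2 and the convexity of $D(\cdot,\sigma)$ give $|x-\xi|=O(\sqrt\varepsilon)$. Put
$$q=1/s'(\xi),\qquad u_n=t_n-\sigma-(x-\xi)/q,\qquad\rho=R\sqrt\varepsilon.$$
Let $f$ be the odd function that equals $\gamma u$ on $[0,\rho]$, equals $\gamma(2\rho-u)$ on $[\rho,2\rho]$, and vanishes beyond $2\rho$. Take $f_n=f(u_n)$.

*Levels with $|u_n|\le3\rho$.* Here $u_{n+1}-u_n=O(\varepsilon)$, and Lemma 2 gives
$$x_n-\theta x=qu_n+o(\sqrt\varepsilon),\qquad\theta D(x,t_{n+1})=\tfrac12qu_n^2+o(\varepsilon).$$
The slopes of $h$ on $[t_n,t_{n+1}]$ are $x+O(\sqrt\varepsilon)$, and $\theta(h(t_{n+1})-h(t_n))=\beta_n\varepsilon h(t_n)$. Hence
$$\theta x(u_{n+1}-u_n)=\beta_n\varepsilon H(\xi)+o(\varepsilon).$$
Let $\gamma_n=(f_{n+1}-f_n)/(u_{n+1}-u_n)\in[-\gamma,\gamma]$. Since $uf(u)\le\gamma u^2$, formula (9) yields
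$$T_n\le(\beta_n-1-\beta_n\gamma_n)\,\varepsilon H(\xi)-\Big(\frac12-\gamma\Big)qu_n^2+o(\varepsilon).$$

If $u_n$ and $u_{n+1}$ both lie in $[-\rho,\rho]$, then $\gamma_n=\gamma$, and the first bracket is at most $\beta(1-\gamma)-1<0$. Otherwise $|u_n|\ge\rho-O(\varepsilon)$. The first bracket is then less than 2, and the second term dominates by (14). In both cases $T_n<0$ for small $\varepsilon$.

*Levels with $|u_n|>3\rho$.* Here $|u_{n+1}|>2\rho$, so $f_n=f_{n+1}=0$. By Lemma 2, the convex function $D(x,\cdot)$ is $o(\varepsilon)$ at $u=0$ and equals $2qR^2\varepsilon+o(\varepsilon)$ at $u=\pm2\rho$. By convexity and (14),
$$\theta D(x,t_{n+1})\ge2qR^2\varepsilon+o(\varepsilon)>\varepsilon H_*.$$
Now (13) gives $T_n<0$.

Thus $\mathbb E\,T_Y\le0$ in every case, which is (8). ∎
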